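\documentclass{llncs}

\usepackage{amsmath, amssymb}
\usepackage{framed,color}
\definecolor{shadecolor}{rgb}{0.9,0.9,0.9}

\newcommand{\E}{\ensuremath{\mathbb{E}}}
\renewcommand{\Pr}{\ensuremath{\mathbb{P}}}
\newcommand{\Jade}{\textsc{Jade}}

\begin{document}

\title{A Short Analysis of the \Jade{} MAC Protocol,\\
with a Corrected Density Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
This paper gives a short, self-contained throughput analysis of \Jade, the
medium access protocol of Richa, Scheideler, Schmid and Zhang for unit disk
graphs in which an adaptive adversary may jam a $(1-\epsilon)$-fraction of the
rounds at every node. Their main theorem states that, for a small enough step
size, a long enough run of \Jade{} is constant competitive if (a) the graph is
connected and all nodes are jammed together, or (b) every node has at least
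$2/\epsilon$ nodes in its range. Measuring throughput from the start of the
run, we prove (a) as stated. We show by a counterexample that (b) is false as
stated, and we prove it with $6/\epsilon$ in place of $2/\epsilon$, and also
with $2/\epsilon$ if these nodes are pairwise adjacent. The core of the proof
is a one-round drift inequality for a single potential function. It also
allows shorter runs than the original analysis, and a step size that depends
on $\epsilon$ but not on the size of the network.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A wireless node that finds its channel busy cannot tell whether its neighbors
are colliding or a jammer is at work. It should back off in the first case but
not in the second, and this makes it hard to design medium access control
(MAC) protocols that withstand jamming. Awerbuch, Richa and
Scheideler~\cite{ARS08} overcame the difficulty in single-hop networks. Richa,
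Scheideler, Schmid and Zhang~\cite{RSSZ10} then carried the approach over to
multi-hop networks with a protocol named \Jade. The rules of \Jade{} fit into
a few lines, but its analysis is long. Most of it goes into showing that the
sending probabilities in a neighborhood rarely add up to more than a constant,
by following their sum across three thresholds and two time scales. This
raises a natural question: {\em Can the throughput of \Jade{} be explained by
looking at one round at a time?}

We show that it can. The resulting proof uses nothing beyond convexity and
Markov's inequality. It also shows where the density of the network enters,
and it turns out that the density required in~\cite{RSSZ10} is too low by a
constant factor.

\subsection{Model}\label{sec:model}

We use the model of~\cite{RSSZ10}. A set $V$ of $n\ge2$ nodes in the plane
forms a {\em unit disk graph} (UDG): two nodes are adjacent if their distance
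is at most 1. We write $N(v)$ for the neighbors of $v$ and
$D(v)=N(v)\cup\{v\}$ for its {\em disk}. In each synchronous {\em round}, a
node either sends or listens. A listening node that is not jammed senses an
{\em idle} channel if none of its neighbors sends, and {\em receives} a
message if exactly one does. Every other listening node senses a {\em busy}
channel.

Before each round, an adversary picks the set of jammed nodes. It knows the
whole history, but not the random choices of the coming round. For
$0<\epsilon<1$, it is {\em $(T,1-\epsilon)$-bounded} if every node is
non-jammed in at least $\epsilon w$ out of any $w\ge T$ consecutive rounds. It
is {\em $m$-uniform} if $V$ splits into $m$ classes such that the nodes of a
class are always jammed together.

Consider a run of $L$ rounds. Let $f_v$ count the rounds in which $v$ is
non-jammed and $s_v$ those in which $v$ receives a message. The run is
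{\em $c$-competitive} if $\sum_v s_v\ge c\sum_v f_v$. The definition
in~\cite{RSSZ10} is phrased for long time intervals in general, but the
theorem there concerns a run, and its proof starts from the initial state of
the protocol. We do the same and make no claim about windows that begin late
in a run. (No guarantee can hold for all windows at once, as an infinite run
almost surely contains arbitrarily long stretches in which nobody sends.)

An event holds {\em with high probability (w.h.p.)} if its probability is at
least $1-n^{-a}$, where the constant $a$ can be prescribed at will. We write
$\log$ for $\log_2$.

\subsection{Related Work}

The closest work is the original analysis of \Jade~\cite{RSSZ10}, which builds
on~\cite{ARS08}. We refer to its arXiv text throughout and have not compared
it with the journal version~\cite{RSSZ13}. To bound the cumulative probability
of a clique, that analysis cuts time into frames and subframes. It shows that
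the sum drops below a low threshold in every subframe, uses a case analysis of
the outside interference and Azuma's inequality to keep it below two higher
thresholds with moderate probability, and then amplifies this over the
subframes. (One step, the second claim in the proof of its Lemma~10, has the
Cauchy--Schwarz inequality reversed.) Ogierman et al.~\cite{ORSSZ14} reuse
this chain of lemmas in the SINR model, and we know of no analysis of \Jade{}
that avoids it. Our Section~\ref{sec:contention} replaces the entire chain.

Several other ideas of~\cite{ARS08,RSSZ10} are kept here, with proofs: the
comparison of idle rounds with receptions, the counting of timeouts, the
covering of a neighborhood by cliques, the notion of an open round, and the
crediting of a message to its sender as well as its receiver.

Potential functions are a standard tool for a single shared channel; see the
survey~\cite{BCGY24}. In particular, Chang, Jin and Pettie~\cite{CJP19} give a
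simple potential analysis of a different multiplicative update rule under
jamming, in which all devices get the same feedback. Bounding the time that a
process spends above a threshold through the drift of an exponential potential
is a classical method of Hajek~\cite{Hajek82}. What we add is a potential that
copes with node-dependent feedback and with the counters of \Jade.

\subsection{Our Contributions}

\Jade{} has two parameters, a constant $0<\hat p\le1/24$ that caps the sending
probabilities and a step size $0<\gamma\le1$. Our main contribution is a short
proof of the following theorem.

\begin{theorem}\label{th:main1}
There are constants $c,C>0$, depending only on $\hat p$, with the following
property. Consider a UDG and a $(T,1-\epsilon)$-bounded adversary such that
\begin{enumerate}
\item[(a)] the adversary is 1-uniform and the UDG is connected, or
\item[(b)] every disk $D(u)$ contains at least $6/\epsilon$ nodes, or at least
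$2/\epsilon$ pairwise adjacent nodes.
\end{enumerate}
If
\[
 \gamma\le\frac{c}{\log\min\{2/\epsilon,\,4T\}}
 \qquad\text{and}\qquad
 L\ge\max\Big\{T,\;C\Big(\frac{\log n}{\gamma\epsilon}\Big)^2\Big\},
\]
then the first $L$ rounds of \Jade{} are $c$-competitive with probability at
least $1-2n\,e^{-c\epsilon\sqrt L}$.
\end{theorem}

In particular, \Jade{} is constant competitive w.h.p.\ once
$L=\Omega(T+(\log n)^2/(\gamma\epsilon)^2)$, with no upper limit on $L$.
Theorem~1 of~\cite{RSSZ10} asks for
$L=\Omega((T\log n)/\epsilon+(\log n)^4/(\gamma\epsilon)^2)$ and a
sufficiently small $\gamma=O(1/(\log T+\log\log n))$, and these requirements
imply ours.

In one respect we assume more: part (b) of the original theorem only asks for
$2/\epsilon$ nodes in the range of every node. That statement is false.

\begin{theorem}\label{th:main2}
Let $\epsilon=2/9$, let $n$ be a sufficiently large multiple of $8$, and let
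$T$ be a multiple of $36$. There are a connected UDG on $n$ nodes, each with
$2/\epsilon$ neighbors, and a fixed 4-uniform $(T,1-\epsilon)$-bounded jamming
schedule such that, for every $\gamma$, the first $L\ge T$ rounds of \Jade{}
satisfy
\[
 \E\Big[\sum_v s_v\Big]\le
 450\cdot\frac{\min\{2^{1/(4\gamma)},\,2\sqrt L\}}{\gamma T}\cdot\sum_v f_v .
\]
\end{theorem}

For instance, take $T=36n$ and any $\gamma=\Theta(1/\log n)$. The original
statement promises a constant ratio after $O(n\log n)$ rounds. By
Theorem~\ref{th:main2}, the ratio tends to 0 in expectation, and hence in
probability, whenever $T\le L=o(n^2/\log^2n)$. For
$\gamma=1/(2(\log T+\log\log n))$, a value used in the proof
in~\cite{RSSZ10}, it does so for all $L\ge T$.

\section{Description of \Jade}\label{sec:algo}

We recall the idea behind the protocol of~\cite{RSSZ10} and then its rules.

\subsection{Intuition}

Each node $v$ sends with its own probability $p_v\le\hat p$. A busy channel
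may be the jammer's doing, but the jammer cannot distort the ratio between
receptions and idle rounds.

\begin{lemma}\label{lem:ratio}
In any round, given the history and the set of jammed nodes,
\[
 \Pr[v\text{ receives}]\;\ge\;\Pr[v\text{ senses idle}]\cdot\sum_{u\in N(v)}p_u .
\]
\end{lemma}
\begin{proof}
If $v$ is jammed, both sides are 0. Otherwise $v$ senses an idle channel with
probability $q_0=\prod_{u\in D(v)}(1-p_u)$, and it receives from its neighbor
$u$ with probability $q_0\,p_u/(1-p_u)\ge q_0\,p_u$. \qed
\end{proof}

So if nodes raise $p_v$ after idle rounds and lower it after receptions, the
probabilities in a crowded area tend to fall. In a very crowded area, however,
both observations are rare. A timeout rule therefore lowers $p_v$ when neither
has been made for a while.

\subsection{Protocol Description}

Besides $p_v$, a node stores a counter $c_v$ and a threshold $T_v$. The
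threshold is capped at $H=\lfloor2^{1/(4\gamma)}\rfloor$ (we round because
$T_v$ is a number of rounds).

\begin{shaded}
\noindent Node $v$ starts with $p_v=\hat p$ and $c_v=T_v=1$. In each round it
does the following.
\begin{enumerate}
\item It sends with probability $p_v$ and listens otherwise.
\item On an idle channel, it sets $p_v:=\min\{(1+\gamma)p_v,\hat p\}$.
\item On a reception, it sets $p_v:=p_v/(1+\gamma)$ and
$T_v:=\max\{T_v-1,1\}$.
\item It increments $c_v$. If now $c_v>T_v$, it resets $c_v:=1$ and inspects
the last $T_v$ rounds, including this one. If none of them brought an idle
channel or a reception, $v$ {\em times out}: it sets $p_v:=p_v/(1+\gamma)$ and
$T_v:=\min\{T_v+1,H\}$.
\end{enumerate}
\end{shaded}

We call a round {\em eventful} for $v$ if $v$ senses an idle channel, receives
a message, or times out. These three cases exclude each other, and in all
other rounds $p_v$ and $T_v$ stay unchanged.

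\section{Analysis of \Jade}\label{sec:analysis}

Section~\ref{sec:upper} derives Theorem~\ref{th:main1} from a bound on the
contention, which is proved in Section~\ref{sec:contention}.
Section~\ref{sec:lower} proves Theorem~\ref{th:main2}. All statements concern
the first $L$ rounds. We fix a confidence parameter $\lambda>0$ and put
\[
 M=\min\{H,\lfloor2\sqrt L\rfloor\},\qquad
 \Delta=\frac LH+\sqrt L\,\Big(\lambda+\frac{\log n}{\gamma}\Big).
\]
The analysis will give up $O(\Delta)$ rounds per node. Note that
$\lambda\le\Delta$ and $M+L/M\le L/H+3\sqrt L\le3\Delta$.

Probabilities and expectations that refer to a single round are conditioned on
the history and on the set of nodes jammed in that round. We need only one
tail bound.

\begin{lemma}\label{lem:markov}
Let $Y_0>0$ be a constant and let $Y_t\ge0$ be determined by the first $t$
rounds. If $\E[Y_t]\le Y_{t-1}$ in every round $t$, then
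$Y_L\le e^{\lambda}Y_0$ with probability at least $1-e^{-\lambda}$.
\end{lemma}
\begin{proof}
By induction, the unconditional expectation of $Y_L$ is at most $Y_0$. Apply
Markov's inequality. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:main1}}\label{sec:upper}

Following~\cite{RSSZ10}, a round is {\em open} for $v$ if $v$ and at least one
of its neighbors are non-jammed. Let $o_v$ be the number of such rounds. We
first show that \Jade{} makes good use of open rounds, however much the
adversary jams.

\begin{theorem}\label{th:open}
There is a constant $K$, depending only on $\hat p$, such that for any UDG and
any adversary, with probability at least $1-2ne^{-\lambda}$,
\[
 \sum_v o_v\le K\Big(\sum_v s_v+n\Delta\Big).
\]
\end{theorem}

The proof rests on two lemmas. The first is deterministic and contains all
that we need to know about the counters.

\begin{lemma}\label{lem:counter}
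For every node $v$, (i) any $2M$ consecutive rounds include an eventful one,
and (ii) $v$ times out at most $s_v+3\Delta$ times.
\end{lemma}
\begin{proof}
Every timeout resets $c_v$. So a timeout at threshold $T_v=j$ comes at least
$j$ rounds after the previous timeout, or after the start. For $T_v$ to reach
$j+1\ge2$, timeouts at each of the thresholds $1,\dots,j$ are needed, whence
$L\ge j(j+1)/2\ge(j+1)^2/4$. Thus $T_v\le M$ at all times.

(i) During $2M$ uneventful rounds $T_v$ would be constant, so the test
$c_v>T_v$ would succeed in one of the last $M$ of them. All rounds inspected
then would be uneventful, so $v$ would time out, a contradiction.

(ii) At most $L/M$ timeouts occur at threshold $M$. Every other timeout
increases $T_v$ by 1. Since $T_v\le M$ and only a reception decreases $T_v$,
by at most 1, there are at most $s_v+M$ of those. \qed
\end{proof}

The second lemma is proved in Section~\ref{sec:contention}. Call a set $S$ of
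nodes {\em crowded} in a round if $\sum_{v\in S}p_v>60$ when the round begins.

\begin{lemma}\label{lem:contention}
For any adversary and any clique $S$, with probability at least
$1-e^{-\lambda}$, $S$ is crowded in at most $64\Delta$ rounds.
\end{lemma}

Tile the plane with half-open squares of side $2/3$, called {\em cells}. The
nodes in a cell form a clique. A disk of radius 1 meets at most 16 cells, and
a disk of radius 2 meets at most 49.

\begin{proof}[of Theorem~\ref{th:open}]
Say that $v$ {\em scores} in a round if $p_v$ increases or a neighbor receives
a message from $v$. Let $x_v$ count these rounds. We bound the scores from
above by receptions and from below by open rounds.

The value $p_v$ starts at $\hat p$ and always equals $\hat p(1+\gamma)^{-j}$
for an integer $j\ge0$, which moves in steps of 1. So $p_v$ increases no more
often than it decreases, which by Lemma~\ref{lem:counter}(ii) is at most
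$2s_v+3\Delta$ times. Also, each reception has only one sender. Hence
\begin{equation}\label{eq:scores}
 \sum_v x_v\le3\sum_v s_v+3n\Delta .
\end{equation}

Call a round {\em good} for $v$ if it is open for $v$ and no cell meeting the
disk of radius 2 around $v$ is crowded. Let $g_v$ count these rounds. Since
$1-p\ge4^{-p}$ for $0\le p\le1/2$, in a good round all other nodes within
distance 2 of $v$ are silent with probability at least $4^{-49\cdot60}$.
Suppose that they are.
\begin{itemize}
\item If $p_v<\hat p$, then $v$ scores by listening, as its channel is idle.
\item If $p_v=\hat p$, then $v$ scores by sending, as its non-jammed neighbor
receives the message.
\end{itemize}
In both cases $v$ takes the right action with probability at least $\hat p$.
So it scores in a good round with probability at least
$q=\hat p\cdot4^{-49\cdot60}$.

As $1-q+q/e\le e^{-q/2}$, Lemma~\ref{lem:markov} applies to
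$\exp(qg_v/2-x_v)$, with both counts taken up to round $t$. It gives
$g_v\le2(x_v+\lambda)/q$ with probability at least $1-e^{-\lambda}$. Take a
union bound over the $n$ nodes and, for Lemma~\ref{lem:contention}, over the
at most $n$ nonempty cells. With probability at least $1-2ne^{-\lambda}$,
every node $v$ then satisfies
\[
 o_v\le g_v+49\cdot64\Delta\le\frac2q(x_v+\Delta)+49\cdot64\Delta .
\]
Summing over $v$ and inserting~(\ref{eq:scores}) proves the theorem. \qed
\end{proof}

We turn to Theorem~\ref{th:main1}. Every node is non-jammed at least once in
any $T$ consecutive rounds, and so at least $\lfloor w/T\rfloor\ge w/(2T)$
times in any $w\ge T$ consecutive rounds. If $\epsilon<1/(2T)$, we can
therefore raise $\epsilon$ to $1/(2T)$, which preserves the hypotheses and
strengthens the conclusion. Thus we may assume $\gamma\le c/\log(2/\epsilon)$.
We claim that in both cases of the theorem,
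\begin{equation}\label{eq:open}
 \sum_v f_v\le17\sum_v o_v .
\end{equation}

\subsubsection*{Case 1: condition (a) holds.}
Every node has a neighbor, and the two are jammed together. Hence $o_v=f_v$.

\subsubsection*{Case 2: condition (b) holds.}
Call $v$ {\em lonely} in a round if $v$ is non-jammed but the round is not
open for $v$. The lonely nodes of a round are pairwise non-adjacent. So a
clique contains at most one of them. A disk $D(u)$ contains at most five,
because among any six of its points, one is the center or two span an angle of
at most $60^\circ$ at the center.

By (b), each $D(u)$ thus contains, for $\alpha=5$ or $\alpha=1$, a set $A$ of
at least $(\alpha+1)/\epsilon$ nodes of which at most $\alpha$ are lonely at a
time. Since $f_v\ge\epsilon L$,
\[
 \sum_{v\in D(u)}o_v\;\ge\;\sum_{v\in A}f_v-\alpha L\;\ge\;L .
\]
Now pick a node $u_S$ in each nonempty cell $S$. As $S$ is a clique,
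\[
 \sum_{v\in S}(f_v-o_v)\;\le\;L\;\le\sum_{v\in D(u_S)}o_v .
\]
Each node lies in $D(u_S)$ for at most 16 cells $S$, so summing over the cells
gives~(\ref{eq:open}).

\medskip
To finish, let $\theta=1/(102K)$ and $\lambda=\theta\epsilon\sqrt L$. If $c$
is small enough, then
$H\ge\frac12(2/\epsilon)^{1/(4c)}\ge1/(\theta\epsilon)$. If $C\ge1/\theta^2$,
then $(\log n)/\gamma\le\theta\epsilon\sqrt L$. Hence
$n\Delta\le3\theta\epsilon Ln\le3\theta\sum_vf_v$. By~(\ref{eq:open}) and
Theorem~\ref{th:open}, with probability at least $1-2ne^{-\lambda}$,
\[
 \sum_v f_v\le17K\sum_v s_v+\frac12\sum_v f_v .
\]
So the run is $1/(34K)$-competitive, and choosing also $c\le\theta$ proves
Theorem~\ref{th:main1}. \qed

\medskip
The last step works with any constant in place of 17. It therefore also covers
the weakly bounded adversaries of \cite[Theorem~3]{RSSZ10}, for which a
constant fraction of the non-jammed rounds is open by definition.

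\subsection{Proof of Lemma~\ref{lem:contention}}\label{sec:contention}

The potential combines two ideas. First, we discount $p_v$ slightly in each
uneventful round, so that waiting for a timeout counts as progress. Second, we
raise the sum of the discounted probabilities to a power of order $1/\gamma$.
This makes the potential tiny when the contention is low, and convexity lets
us bound its drift one node at a time.

Let $a_v$ be the number of rounds completed since the last eventful round of
$v$, or since the start if there was none. By Lemma~\ref{lem:counter}(i),
$a_v\le2M-1$. Define $k$ by $(1+\gamma)^k=4$, so that
$1\le1/\gamma\le k\le2/\gamma$, and put
\[
 w_v=p_v\,(1+\gamma)^{-a_v/(4M)},\qquad W=\sum_{v\in S}w_v,\qquad
 \Phi=(W/30)^k .
\]
Then $p_v/2\le w_v\le p_v$. In particular, $\Phi\ge1$ whenever $S$ is crowded.

Fix a round and mark the values at its end by a prime. We claim that
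\begin{equation}\label{eq:drift}
 \E[\Phi']\le\Big(1-\frac1{4M}\Big)\Phi+\delta,
 \qquad\text{where }\delta=8\cdot2^{-k}.
\end{equation}

If the round is uneventful for $v$, then $(w_v'/w_v)^k=2^{-1/(2M)}$. If it is
eventful, then $a_v'=0$ and
\[
 (w_v'/w_v)^k=(p_v'/p_v)^k\cdot2^{a_v/(2M)}
 \le(p_v'/p_v)^k\cdot2\cdot2^{-1/(2M)} .
\]
Here $(p_v'/p_v)^k$ is at most 4 after an idle channel and equals $1/4$ after
a reception or a timeout. Since $2^{-1/(2M)}\le1-1/(4M)$, in all cases
\[
 \Big(\frac{w_v'}{w_v}\Big)^k\le\Big(1-\frac1{4M}\Big)\xi_v,
 \qquad\text{where}\quad
 \xi_v=\begin{cases}
 8&\text{if $v$ senses an idle channel,}\\
 1/2&\text{if $v$ receives a message,}\\
 1&\text{otherwise.}
 \end{cases}
\]
The convexity of $x\mapsto x^k$ now gives
\begin{equation}\label{eq:jensen}
 \frac{\Phi'}{\Phi}
 =\Big(\sum_{v\in S}\frac{w_v}{W}\cdot\frac{w_v'}{w_v}\Big)^k
 \le\Big(1-\frac1{4M}\Big)\sum_{v\in S}\frac{w_v}{W}\,\xi_v .
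\end{equation}
If $W<15$, then $\Phi<2^{-k}$, and~(\ref{eq:jensen}) yields
$\Phi'\le8\Phi\le\delta$. If $W\ge15$, then every $v\in S$ has
$\sum_{u\in N(v)}p_u\ge14$, because $S$ is a clique. By Lemma~\ref{lem:ratio},
\[
 \E[\xi_v]=1+7\,\Pr[v\text{ senses idle}]-\tfrac12\,\Pr[v\text{ receives}]\le1,
\]
and we take expectations in~(\ref{eq:jensen}). This proves~(\ref{eq:drift}).

It remains to count the crowded rounds. Let $\chi$ be 1 if $S$ is crowded in
the current round and 0 otherwise. Then $\Phi\ge\chi(1+\Phi)/2$, so
(\ref{eq:drift}) implies
\[
 \E[1+\Phi']\le(1+\Phi)\Big(1+\delta-\frac{\chi}{8M}\Big)
 \le(1+\Phi)\,e^{\delta-\chi/(8M)} .
\]
Let $\Phi_t$ be the potential after $t$ rounds and $B_t$ the number of crowded
rounds among them. Lemma~\ref{lem:markov} applies to
$Y_t=(1+\Phi_t)\exp(B_t/(8M)-\delta t)$, and $Y_0\le1+(n/30)^k\le n^k$. Hence,
with probability at least $1-e^{-\lambda}$,
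\[
 B_L\le8M\delta L+8M(k\ln n+\lambda).
\]
The first term is at most $64L/H$, because $M\le H$ and
$\delta\le8\cdot2^{-1/\gamma}\le8/H^2$. The second is at most
$32\sqrt L\,(\lambda+(\log n)/\gamma)$, because $M\le2\sqrt L$ and
$k\le2/\gamma$. Thus $B_L\le64\Delta$. \qed

\subsection{Limitations of the \Jade{} Protocol}\label{sec:lower}

The argument for density $2/\epsilon$ in~\cite{RSSZ10} counts a round as open
as soon as two nodes of one disk are non-jammed. But two such nodes need not
be adjacent. In the following network no round is ever open, and the timeouts
silence each node for most of the time in which its neighbors could hear it.

\begin{proof}[of Theorem~\ref{th:main2}]
Take a circle of circumference $0.3\cdot n/2$ and a concentric circle whose
radius is larger by $0.9$. For each $i$ modulo $n/2$, place a node $u_i$ on
the inner and a node $v_i$ on the outer circle, both at angle $4\pi i/n$. For
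fixed $j$ and $n\to\infty$, the distances $|u_iu_{i+j}|$ and $|v_iv_{i+j}|$
tend to $0.3|j|$, and $|u_iv_{i+j}|$ tends to $\sqrt{0.81+0.09j^2}$. All three
grow with $|j|$ for $|j|\le n/4$. So for large $n$, two nodes on the same
circle are adjacent exactly if $1\le|j|\le3$, and two nodes on different
circles exactly if $|j|\le1$. The UDG is connected and every node has
$9=2/\epsilon$ neighbors.

Give $u_i$ the color $i\bmod4$ and $v_i$ the color $(i+2)\bmod4$. Adjacent
nodes get different colors. The adversary cycles through the four colors,
leaving each non-jammed for $\tau=T/36$ rounds while it jams the other three.
In any $w\ge T$ consecutive rounds, a node is non-jammed at least
$w/4-\tau\ge2w/9$ times. So the schedule is $(T,1-\epsilon)$-bounded, and
$\sum_vf_v\ge2nL/9$.

All neighbors of a non-jammed node are jammed, so every received message was
sent by a jammed node. Consider a maximal stretch of rounds in which a node
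$v$ is jammed. Its only eventful rounds are timeouts. By
Lemma~\ref{lem:counter}(i), $p_v$ therefore shrinks by a factor of at least
$1+\gamma$ every $2M$ rounds. The expected number of messages that $v$ sends
during the stretch is thus at most
\[
 2M\hat p\sum_{j\ge0}(1+\gamma)^{-j}=\frac{2M\hat p\,(1+\gamma)}{\gamma}
 \le\frac M\gamma .
\]
Each node has at most $L/(4\tau)+2\le11L/T$ such stretches, and each message
reaches at most 9 nodes. Hence
\[
 \E\Big[\sum_vs_v\Big]\le\frac{99\,nLM}{\gamma T}
 \le\frac{450\,M}{\gamma T}\sum_vf_v ,
\]
and the definition of $M$ gives the theorem. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The throughput guarantee of \Jade{} follows from two observations about a
single round: the potential of a crowded clique shrinks in expectation, and a
node scores with constant probability in an open round without nearby
crowding. We have made no attempt to optimize the competitive ratio, which our
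proof leaves very small. The density $6/\epsilon$ suffices against all
$(T,1-\epsilon)$-bounded adversaries, while $2/\epsilon$ does not. The best
constant between these two remains to be determined.

\end{document}
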